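\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\qdisc}{\mathrm{QDisc}}
\newcommand{\fdisc}{\mathrm{FDisc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\eps}{\varepsilon}

\title{Fermionic Discrepancy: Quantum Discrepancy beyond Determinantal Colorings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alishahi, Rajaee and Rajaei proved that any $M$ orthogonal projections in $\bb C^N$ have quantum discrepancy $O(\sqrt{N+\log M})$. Their quantum colorings are the Slater determinants in the fermionic Fock space over $\bb C^N$. We ask how far this bound improves when every unit vector of that space is allowed. For set systems, this means allowing all random colorings in place of determinantal ones.

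For $M_*\le M\le N$, where $M_*$ is an absolute constant, we show that the worst-case discrepancy becomes $M^{\Theta(\log(2\log N/\log M))}$. Thus, for a bounded number of projections, $\sqrt N$ is replaced by a power of $\log N$. The lower bound shows that the dependence on $N$ cannot be removed, so Spencer's dimension-free theorem has no analogue for non-commuting projections even with this larger class of colorings.
\end{abstract}

\section{Introduction}
\subsection{Definition of Fermionic Discrepancy}

In 1985, Spencer~\cite{Spencer} showed that the points of any system of $M$ sets can be colored red and blue so that each set is out of balance by only $O(\sqrt M)$. The number of points plays no part in this estimate.

Alishahi, Rajaee and Rajaei~\cite{ARR} extended the notion of discrepancy from sets to subspaces. A \emph{projection system} is a finite family $\cl P$ of orthogonal projections in $\bb C^N$, a \emph{quantum coloring} is a Hermitian matrix $\chi$ with $\chi^2=I$, and
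\[
\qdisc(\cl P)=\min_\chi\max_{P\in\cl P}\Big[\tr^2(\chi P)+\tfrac12\|[\chi,P]\|_2^2\Big]^{1/2}.
\]
They proved that $\qdisc(\cl P)=O(\sqrt{N+\log M})$ when $|\cl P|=M$, and that this is tight when $M$ is between linear and exponential in $N$. If $P$ is the coordinate projection onto a set, the quantity in brackets is the mean square imbalance of that set when the red points form the determinantal process with kernel $(\chi+I)/2$.

Determinantal processes are a very special kind of random coloring. To find out how much of the term $\sqrt N$ is due to this restriction, and how much to the non-commutativity of $\cl P$, we need a non-commutative counterpart of an arbitrary random coloring. The fermionic Fock space $\Lambda\bb C^N=\bigoplus_k\Lambda^k\bb C^N$ provides one. It has an orthonormal basis $e_T=\bigwedge_{i\in T}e_i$ indexed by the sets $T\subseteq[N]$, which we regard as the possible sets of red points. A unitary matrix $g$ acts on it by $\Gamma(g)=\bigoplus_k\Lambda^kg$, and a matrix $X$ acts by
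\[
d\Gamma(X)(v_1\wedge\dots\wedge v_k)=\sum_{i}v_1\wedge\dots\wedge Xv_i\wedge\dots\wedge v_k .
\]
The operator $d\Gamma(P)$ counts the red points in the range of $P$. Hence the excess of red over blue in that subspace is the observable
\[
D(P)=2\,d\Gamma(P)-(\tr P)I.
\]

\begin{definition}
A \emph{fermionic coloring} is a unit vector $\psi\in\Lambda\bb C^N$. The \emph{fermionic discrepancy} of a projection system $\cl P$ in $\bb C^N$ is
\[
\fdisc(\cl P)=\min_{\|\psi\|=1}\max_{P\in\cl P}\|D(P)\psi\|.
\]
\end{definition}

Restricting the minimum to \emph{Slater determinants}, that is, to wedge products of orthonormal vectors, gives exactly $\qdisc(\cl P)$. We verify this in Section~\ref{sec:forms}. The results stated below are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and Section~\ref{sec:end} lists some remaining questions. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

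\subsection{Main Results}

We first observe that quantum colorings cannot improve on $\sqrt N$ even when $M$ is bounded. This follows at once from the existence of quantum expanders.

\begin{example}\label{ex:six}
By a consequence of Hastings' theorem~\cite{Hastings} recorded in~\cite[Lemma 4.3]{Ioana}, for each $n$ there are $n\times n$ unitaries $U_1,U_2$ such that every matrix $X$ satisfies
\[
\|X-\tfrac{\tr X}{n}I\|_2\le C(\|[U_1,X]\|_2+\|[U_2,X]\|_2).
\]
Put $N=2n$ and consider the six projections
\[
I,\qquad\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad
\frac12\begin{pmatrix}I&U\\U^*&I\end{pmatrix}\quad(U=I,U_1,U_2).
\]
Let $\chi$ attain their quantum discrepancy $q$. The second and third projections show that $\chi$ is within Hilbert--Schmidt distance $O(q)$ of a matrix $X\oplus X$. The last two show that it is within $O(q)$ of a scalar matrix. Since $|\tr\chi|\le q$, we get $\sqrt N=\|\chi\|_2=O(q)$.
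\end{example}

Fermionic colorings do exponentially better. For $2\le M\le N$, write
\[
\ell=\log_2\frac{2\log N}{\log M}\ \ge 1 .
\]

\begin{theorem}\label{thm:upper}
If $2\le M\le N$, then every system $\cl P$ of at most $M$ projections in $\bb C^N$ satisfies
\[
\fdisc(\cl P)\le CM^{2\ell+4}.
\]
\end{theorem}

Since $M^\ell=(2\log N/\log M)^{\log_2M}$, this is a power of $\log N$ when $M$ is fixed. For instance, the system of Example~\ref{ex:six} has fermionic discrepancy $O(\log^6N)$. Commuting projections have fermionic discrepancy $O(\sqrt M)$ by Spencer's theorem, and one might hope to remove $N$ from Theorem~\ref{thm:upper} altogether. Our main result says that only the constant factor in the exponent can be improved.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $M_*$ such that, whenever $M_*\le M\le N$, some system $\cl P$ of at most $M$ projections in $\bb C^N$ satisfies
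\[
\fdisc(\cl P)\ge M^{c\ell}.
\]
\end{theorem}

In particular, a fixed number of projections can have fermionic discrepancy at least a positive power of $\log N$. For $M=\lceil\log N\rceil$ the worst case is $M^{\Theta(\log M)}$.

The closest earlier bounds that we know of are those of~\cite{ARR}. Ogata~\cite{Ogata} and Yunger Halpern et al.~\cite{YFOW} make non-commuting collective spin observables simultaneously sharp, up to an error that is small compared with the size of the system. Signing a sum of matrices to make its operator norm small, as in~\cite{HRS}, is a different problem.

Our proofs borrow several ideas. Theorem~\ref{thm:upper} uses approximation by free nilpotent Lie algebras, in the spirit of Rothschild and Stein~\cite{RS}, and a positivity argument related to Herz's majorization principle~\cite{Herz}. The proof of Theorem~\ref{thm:lower} plays the smoothness of a convolution against the dimension of a representation, as in Sarnak and Xue~\cite{SX} and Bourgain and Gamburd~\cite{BG}. Its main step is Proposition~\ref{prop:merge}. Other borrowings are noted where they occur.

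\section{Special Forms of Fermionic Colorings}\label{sec:forms}

\begin{lemma}
Let $\chi=2K-I$ be a quantum coloring, and let $\psi$ be the wedge product of an orthonormal basis of the range of $K$. Then, for every projection $P$,
\[
\|D(P)\psi\|^2=\tr^2(\chi P)+\tfrac12\|[\chi,P]\|_2^2 .
\]
In particular, $\fdisc(\cl P)\le\qdisc(\cl P)$.
\end{lemma}
\begin{proof}
After a unitary change of basis we may take $\psi=e_T$. Then
\[
D(P)e_T=\tr(\chi P)\,e_T+2\sum_{i\in T,\ j\notin T}\pm P_{ji}\,e_{(T\setminus\{i\})\cup\{j\}} .
\]
The basis vectors on the right are distinct, and $\|[\chi,P]\|_2^2=8\sum_{i\in T,j\notin T}|P_{ji}|^2$.
\end{proof}

If $P_S$ is the coordinate projection onto $S\subseteq[N]$, then $D(P_S)e_T=(2|T\cap S|-|S|)e_T$. So $\|D(P_S)\psi\|^2$ is the mean square imbalance of $S$ when the red set equals $T$ with probability $|\langle e_T,\psi\rangle|^2$. Every random coloring arises in this way.

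\section{The General Upper Bound}\label{sec:upper}

\subsection{Colorings from Nearly Invariant Measures}

Let $G=\{(g,z)\in U(N)\times U(1):z^2=\det g\}$, a double cover of $U(N)$ with Lie algebra $\mathfrak u(N)$. It acts on Fock space by $\pi(g,z)=z^{-1}\Gamma(g)$, so that $\pi(\exp itP)=\exp(itD(P)/2)$.

The operator norm induces a bi-invariant length metric on $G$. For $r\le2$, the ball of radius $r$ about the identity is $\cl O_r=\{\exp iX:X=X^*,\ \|X\|\le r\}$. If $X$ has eigenvalues $\theta_k$, then $\tr\pi(\exp iX)=\prod_k2\cos(\theta_k/2)$. As $2\cos1>1$, we have
\begin{equation}\label{eq:char}
\tr\pi(g)\ge1\qquad(g\in\cl O_2).
\end{equation}

For $Y\in\mathfrak u(N)$ put $\partial_Y\varphi(g)=\frac d{dt}\varphi(e^{tY}g)|_{t=0}$. Given a probability measure $\nu$ on $G$, let $\cl I_\nu(Y)$ be the least constant such that
\[
\Big|\int\partial_Y\varphi\,d\nu\Big|\le\cl I_\nu(Y)\,\|\varphi\|_{L^2(\nu)}\qquad\text{for all smooth }\varphi .
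\]
If $\nu$ has density $f^2$ with $f\ge0$ Lipschitz, integration by parts gives $\cl I_\nu(Y)=2\|\partial_Yf\|_2$.

\begin{lemma}\label{lem:transfer}
Let $P_1,\dots,P_M$ be projections and let $\nu$ be supported in $\cl O_{1/4}$. Then the least eigenvalue $E$ of $\sum_jD(P_j)^2$ is at most $\sum_j\cl I_\nu(iP_j)^2$.
\end{lemma}
\begin{proof}
Convolving $\nu$ on the right with a smooth probability density does not increase $\cl I_\nu$. So we may assume that $\nu$ has a smooth density $f^2$ supported in $\cl O=\cl O_{1/2}$. Its nonnegative square root $f$ is Lipschitz. For $0<\delta\le1/2$, let $T$ be the average of the left translations by the $2M$ elements $\exp(\pm i\delta P_j)$, and let $\pi(T)=\frac1M\sum_j\cos(\delta D(P_j)/2)$ be the corresponding average in $\pi$. Then
\[
\langle f,Tf\rangle\ge1-\frac{\delta^2}{8M}\sum_j\cl I_\nu(iP_j)^2,\qquad
\|\pi(T)\|=1-\frac{\delta^2E}{8M}+o(\delta^2)\quad(\delta\to0).
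\]
It therefore suffices to show that $\|\pi(T)\|\ge\langle f,Tf\rangle$.

For a function $u\ge0$ supported in $\cl O_1$, the operator $\pi(u)=\int u(g)\pi(g)\,dg$ satisfies
\[
\|\pi(u)\|_2^2=\iint u(g)u(g')\tr\pi(g^{-1}g')\,dg\,dg' .
\]
By~\eqref{eq:char}, this expression is increasing in $u$ and is at least $\|u\|_1^2$. Put $S=1_{\cl O}T1_{\cl O}$ and $u_k=S^k1_{\cl O}$. Since $0\le u_{k+1}\le Tu_k$ and $\pi(Tu_k)=\pi(T)\pi(u_k)$, we obtain
\[
\|u_k\|_1\le\|\pi(u_k)\|_2\le\|\pi(T)\|^k\|\pi(u_0)\|_2 .
\]
On the other hand, $S$ is self-adjoint and preserves positivity. So for even $k$,
\[
\|f\|_\infty^2\|u_k\|_1\ge\langle f,S^kf\rangle\ge\langle f,Tf\rangle^k .
\]
Take $k$-th roots and let $k\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $Y$ be a real Lie series in non-commuting letters $\xi_1,\dots,\xi_M$. Expand it in associative words as $Y=\sum_wY_ww$, and for $\rho\ge1$ put $\|Y\|_\rho=\sum_w|Y_w|\rho^{|w|}$. Then $\|[X,Y]\|_\rho\le2\|X\|_\rho\|Y\|_\rho$. Substituting $iP_j$ for $\xi_j$ turns a series of finite norm into an element of $\mathfrak u(N)$ of operator norm at most $\|Y\|_\rho/\rho$, which we also denote by $Y$. Call $\nu$ \emph{$(K,\rho)$-regular} if $\cl I_\nu(Y)\le K\|Y\|_\rho$ for all such $Y$. The next lemma lowers $K$ at the price of raising $\rho$.

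\begin{lemma}\label{lem:regular}
There is an absolute constant $C_0$ with the following property. Let $\nu$ be $(K,\rho)$-regular with $K\ge1$, let $k\ge1$ be an integer, and put $\rho'=\rho K^{1/k}$. Then there is a $(C_0M^k,\rho')$-regular measure supported within distance $1/(4\rho')$ of the support of $\nu$.
\end{lemma}
\begin{proof}
Write $\|\cdot\|$ for $\|\cdot\|_{\rho'}$. The space $V$ of Lie polynomials of degree at most $k$ has dimension $n\le2M^k$. Choose $x\in V$ with density $f$ proportional to $(1-4\|x\|)_+^2$, choose $g\sim\nu$ independently, and let $\nu'$ be the law of $e^xg$. Its support is as claimed.

Fix $Y$ with $\|Y\|=1$. Put
\[
w(x)=\frac{\ad x}{e^{\ad x}-1}\,Y,\qquad B_x=\frac{1-e^{-\ad x}}{\ad x}.
\]
Let $v(x)\in V$ be the part of $w(x)$ of degree at most $k$, and let $R(x)=B_x(w(x)-v(x))$. The derivative of $x\mapsto e^x$ in direction $v$ is $e^xB_xv$, and $e^{-\ad x}Y=B_xv(x)+R(x)$. Hence, for $\Phi(x,g)=\varphi(e^xg)$,
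\begin{equation}\label{eq:split}
(\partial_Y\varphi)(e^xg)=\nabla_{v(x)}\Phi(x,g)+\partial_{R(x)}\Phi(x,g),
\end{equation}
where $\nabla$ acts on $x$ and $\partial$ acts on $g$.

The power series for $w$ gives $\|v(x)\|\le\|w(x)\|\le2$ on the complex ball $\|x\|\le1/2$. By Cauchy's estimate, the derivative of $v$ has norm at most $8$ on the support of $f$, so $|\operatorname{div}v|\le8n$. Also $|\nabla_v\log f|\le16/(1-4\|x\|)$, and integration in polar coordinates gives $\bb E(1-4\|x\|)^{-2}=(n+1)(n+2)/2$. Integrating by parts in $x$, we find that the first term on the right of~\eqref{eq:split} has expectation at most $Cn\|\varphi\|_{L^2(\nu')}$ in absolute value.

The series $R(x)$ has norm at most $4$, and all its terms have degree greater than $k$. Thus $\|R(x)\|_\rho\le4(\rho/\rho')^k=4/K$. By the regularity of $\nu$, the second term contributes at most $4\|\varphi\|_{L^2(\nu')}$.
\end{proof}

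\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start with the density proportional to $f^2$, where $f(g)=(1-8\operatorname{dist}(g,1))_+$. Near the origin, the Jacobian of the exponential map decreases along rays, so $\vol(\cl O_{\theta/8})\ge\theta^{N^2}\vol(\cl O_{1/8})$ for $\theta\le1$. Taking $\theta=1-N^{-2}$ gives $\|f\|_2\ge\frac12N^{-2}\vol(\cl O_{1/8})^{1/2}$. As $f$ is $8$-Lipschitz, this measure is $(32N^2,1)$-regular.

We may assume $C_0\ge32$. Let $j=\lceil\log_2(\log N/\log M)\rceil\le\ell$. The initial measure is then $(C_0M^{2^{j+1}},1)$-regular. Apply Lemma~\ref{lem:regular} with $k=2^j,2^{j-1},\dots,1$. Each step starts with $K=C_0M^{2k}$ and multiplies $\rho$ by $C_0^{1/k}M^2\ge4$. The final measure is $(C_0M,\,C_0^2M^{2j+2})$-regular, and its support has radius at most $\frac18+\frac14\sum_{i\ge1}4^{-i}<\frac14$. By Lemma~\ref{lem:transfer},
\[
\fdisc(\cl P)\le\sqrt E\le\sqrt M\cdot C_0^3M^{2j+3}\le C_0^3M^{2\ell+4}.\qedhere
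\]
\end{proof}

\section{Projection Systems with Large Discrepancy}\label{sec:lower}

A coloring $\psi$ of small discrepancy is almost fixed by small rotations generated by the projections. We will arrange that these rotations generate a copy of $SO(3)$ for every cell of a product partition. The near invariance of $\psi$ is recorded by a smooth measure on the product of these groups. Each time we merge two partitions, the scale of smoothness improves. After many merges, the measure is too smooth to act nontrivially on representations of large dimension. We show separately that $\psi$ has a substantial component in such representations.

\subsection{Smooth Filters}

Write $\bb S=SO(3)$, and identify its Lie algebra with $\bb R^3$, so that the adjoint action is the usual one. For $0<t\le1$, the set $U_t$ of rotations by an angle of at most $t$ has Haar measure $(t-\sin t)/\pi\ge t^3/20$, and $\vol(U_{2t})\le8\vol(U_t)$. Let $u_t$ be the uniform probability measure on $U_t^m\subseteq\bb S^m$. It is symmetric and invariant under conjugation.

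\begin{definition}
A finite real measure $\mu$ on $\bb S^m$ is \emph{$(t,h)$-smooth} if $|\mu|\le e^{hm}\,\alpha*u_t$ for some probability measure $\alpha$. It is a \emph{filter} if $0\le\sigma(\mu)\le I$ for every unitary representation $\sigma$. Given a representation $\pi$ and a unit vector $\psi$, the \emph{defect} of a measure with $\|\pi(\mu)\|\le1$ is
\[
\eps(\mu)=\big(1-\operatorname{Re}\langle\psi,\pi(\mu)\psi\rangle\big)^{1/2}.
\]
\end{definition}

We will use three simple facts.
\begin{itemize}
\item Convolution on either side with a measure of total variation at most $e^{h'm}$ increases $h$ by at most $h'$.
\item Decreasing $t$ increases $h$ by at most $3$, since $u_t\le8^mu_{2t}*u_{t'}$ for $t'\le t$.
\item We have $\eps(\mu*\mu')\le\eps(\mu)+\eps(\mu')$. Indeed, $\pi(\mu)^*\psi$ and $\pi(\mu')\psi$ are within $\sqrt2\,\eps(\mu)$ and $\sqrt2\,\eps(\mu')$ of $\psi$, and the claim follows on expanding their inner product.
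\end{itemize}

\begin{lemma}\label{lem:base}
Let $s\ge1$. Suppose that $\|\pi(g)\psi-\psi\|\le Q\theta^{1/s}$ whenever $g$ is a rotation by angle $\theta$ in a single factor of $\bb S^m$. Then for every $t\le1$ there is a $(t,5)$-smooth filter of defect at most $C\sqrt s\,Qt^{1/s}$.
\end{lemma}
\begin{proof}
On $\bb S$, put $\kappa_k=u_{2^{-k}t}*u_{2^{-k}t}$ and $\phi_k=\kappa_k*\prod_{i<k}(\delta_1-\kappa_i)$ for $k\ge0$, where the product is a convolution. In each irreducible representation the $\kappa_k$ are scalars in $[0,1]$ tending to $1$. Hence the $\phi_k$ are nonnegative scalars with sum $1$. Also $|\phi_k|\le16^k\alpha_k*u_t$ for some probability measure $\alpha_k$. It follows that
\[
\mu=\sum_{k_1+\dots+k_m\le m}\phi_{k_1}\otimes\dots\otimes\phi_{k_m}
\]
is a filter. It is $(t,5)$-smooth, because there are at most $4^m$ terms and $64<e^5$.

The numbers $\langle\psi,\pi(\phi_{k_1}\otimes\dots\otimes\phi_{k_m})\psi\rangle$ form a probability distribution on all tuples $(k_1,\dots,k_m)$. Under it, $\bb P[k_v>k]$ is at most the squared defect of $\kappa_k$ in the factor $v$, which is at most $\frac12Q^2(2^{1-k}t)^{2/s}$. So $\bb E\,k_v\le CsQ^2t^{2/s}$. Now apply Markov's inequality to $\eps(\mu)^2=\bb P[\sum_vk_v>m]$.
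\end{proof}

\subsection{Merging Rows and Columns}

Regard $\bb S^{m'm}$ as the group of $m'\times m$ arrays of rotations. The arrays that are constant along each row form the \emph{row subgroup} $\bb S^{m'}$. Those that are constant along each column form the \emph{column subgroup} $\bb S^m$. In this subsection, $m$ exceeds a large absolute constant, $m'\ge m$, and
\begin{equation}\label{eq:scales}
e^{-\sqrt m}\le t_1\le m^{-10}t_2,\qquad t_2\le1,\qquad 0<\eta\le t_1t_2,\qquad
\gamma=\frac{\log(1/\eta)}{\log(t_2/t_1)}\ge1 .
\end{equation}

\begin{proposition}\label{prop:merge}
Fix a unitary representation of $\bb S^{m'm}$, a unit vector, and $h\ge1$. Let $\mu_1$ be a $(t_1,h)$-smooth filter on the row subgroup, $\mu_2$ a $(t_2,h)$-smooth filter on the column subgroup, and $\mu_0$ an $(\eta,h)$-smooth filter on $\bb S^{m'm}$. Then for every $t\le m^{1/4}t_1t_2$ there is a $(t,C\gamma h)$-smooth filter on $\bb S^{m'm}$ whose defect is at most
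\[
6\big(\eps(\mu_0)+\eps(\mu_1)+\eps(\mu_2)\big)+e^{-m}.
\]
\end{proposition}

A single commutator of rotations by $t_1$ and $t_2$ has size about $t_1t_2$. The extra factor $m^{1/4}$ comes from using a long alternating product, and it is the source of our lower bound.

Put $n=100m$, $\lambda=m^{1/4}t_2$ and $\lambda_0=m^3t_1$. For $a\in\bb S^n$ and $b\in(\bb S^m)^n$, one row of an alternating product is the element $W_b(a)\in\bb S^m$ with coordinates
\[
W_b(a)_v=a_1b_1(v)\cdots a_nb_n(v).
\]
Let $p_i(v)=a_1b_1(v)\cdots a_{i-1}b_{i-1}(v)$. Let $J$ be the $3m\times3n$ matrix with $3\times3$ blocks $p_i(v)$, and let $J_v$ be its $v$-th block row. The following quantity measures how far the singular values of $J$ fall below $\lambda$:
\[
\Theta(a,b)=\det\big(I+\lambda^2(JJ^T+\lambda_0^2I)^{-1}\big)^{1/2}.
\]
We estimate it through distances from rows to subspaces, a standard method for random matrices~\cite{RV}.

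\begin{lemma}\label{lem:generic}
Let the $b_i(v)$ be independent, each uniform on some translate of $U_{t_2}$. For every $H\ge1$,
\[
\bb P\Big[\max_a\Theta(a,b)>e^{CHm}\Big]\le e^{-Hnm}.
\]
\end{lemma}
\begin{proof}
First fix $a$, so that the $J_v$ are independent.

\emph{Distance from a subspace.} Let $E\subseteq\bb R^{3n}$ be a fixed subspace of dimension at most $3m$. We claim that for $0<\delta\le\lambda$ and $\theta=\delta/(t_2\sqrt n)$,
\begin{equation}\label{eq:ball}
\bb P\Big[\min_{|\xi|=1}\operatorname{dist}(J_v^T\xi,E)\le\delta\Big]\le\theta^{n/2}.
\end{equation}
At the cost of replacing $\delta$ by $2\delta$, we may restrict $\xi$ to a $(\delta/\sqrt n)$-net of the unit sphere of $\bb R^3$, of size at most $(C/\theta t_2)^2$. Fix $\xi$ and write $J_v^T\xi=X=(X_1,\dots,X_n)$. Then $X_{i+1}=b_i(v)^Ta_i^TX_i$. Given the past, $X_{i+1}$ has density at most $C/t_2^2$ on the unit sphere. Moreover, $X$ always lies within $n^{3/2}t_2$ of a fixed point. So if $\operatorname{dist}(X,E)\le2\delta$, then $X$ is within $3\delta$ of one of at most $(Cn/\theta)^{3m}$ fixed points $z\in E$. In that case $|X_i-z_i|\le5\theta t_2$ for at least $n/2$ indices $i$. For each $z$ this has probability at most $2^n(C\theta)^{n-2}$. Since $\theta\le m^{-1/4}$, $t_2\ge e^{-\sqrt m}$ and $m$ is large, the total probability is at most
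\[
(C/\theta t_2)^2\cdot(Cn/\theta)^{3m}\cdot2^n(C\theta)^{n-2}\le\theta^{-m}\theta^{-18m}\theta^{90m}\le\theta^{n/2}.
\]

Now fix an ordering of $[m]$. Let $\delta_v$ be the minimum in~\eqref{eq:ball} when $E$ is spanned by the rows of the later blocks. Put $Y_v=\log(t_2\sqrt n/\delta_v)$ if $\delta_v<\lambda$, and $Y_v=0$ otherwise. Given the later blocks, \eqref{eq:ball} implies $\bb P[Y_v>y]\le e^{-ny/2}$ for all $y\ge0$, and hence $\bb E\,e^{nY_v/4}\le2$. Therefore
\begin{equation}\label{eq:tail}
\bb P\Big[\sum_vY_v\ge8Hm\Big]\le2^me^{-2Hnm}.
\end{equation}

\emph{The determinant.} We show that $\Theta^2\le8^m\exp(12\sum_vY_v)$ for some ordering. For $S\subseteq[m]$, let $J_S$ consist of the block rows in $S$, and put $T^S=\lambda^2(J_SJ_S^T+\lambda_0^2I)^{-1}$. Starting from $S=[m]$, choose $v\in S$ for which the diagonal block $T^S_{vv}$ has the largest norm, and call this norm $\beta$.

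If $\beta\le1$, then $\det(I+T^S)\le8^m$ by Hadamard's inequality. We stop and order the remaining indices arbitrarily.

If $\beta>1$, we put $v$ next in the ordering and remove it from $S$. By the formula for the inverse of a block matrix, $\beta\le\lambda^2/\delta_v^2$, and $T^S$ is the sum of $0\oplus T^{S\setminus v}$ and a positive semidefinite matrix of rank at most $3$. The latter matrix has norm at most $\tr T^S\le3m\beta$. Hence
\[
\det(I+T^S)\le(1+3m\beta)^3\det(I+T^{S\setminus v}).
\]
Here $\delta_v<\lambda$, so $e^{Y_v}\ge m^{1/4}$ and $1+3m\beta\le4m\lambda^2/\delta_v^2\le e^{4Y_v}$. This gives the asserted bound.

\emph{Uniformity in $a$.} Changing every $a_i$ by an angle of at most $t_1$ changes $J$ by at most $n^2t_1\le\lambda_0$ in norm, and so changes $\Theta$ by a factor of at most $C^m$. It is therefore enough to consider a net of $(C/t_1)^{3n}$ points $a$. Since $m!\,2^m(C/t_1)^{3n}\le e^{nm}$, the lemma follows from~\eqref{eq:tail} and a union bound over the net and the orderings.
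\end{proof}

\begin{lemma}\label{lem:row}
Suppose $\Theta(a,b)\le e^{Hm}$ with $H\ge1$. Let $a'$ be uniform on $U_{t_1}^na$, and let $y\sim u_\eta$ be independent of $a'$. Then the law of $yW_b(a')$ on $\bb S^m$ is $(t_1\lambda,C\gamma H)$-smooth.
\end{lemma}
\begin{proof}
Write $a_i'=e^{x_i}a_i$, so that $x$ ranges over the convex set where all $|x_i|\le t_1$. Then $W_b(a')=e^{\Psi(x)}W_b(a)$, where
\[
\Psi(x)_v=\log\big(e^{p_1(v)x_1}\cdots e^{p_n(v)x_n}\big).
\]
Since $\partial\Psi_v/\partial x_i=p_i(v)+O(nt_1)$, the map $\Psi(x)-Jx$ has Lipschitz constant at most $Cn^2t_1\le\lambda_0/2$. Put $z=\log(ye^{\Psi(x)})$. The density of $x$ is at most $C^n$ times that of the Gaussian law $\cl N(0,t_1^2I)$. Given $x$, we have $|z_v-\Psi(x)_v|\le2\eta$, and the density of $z$ is at most $C^m$ times that of $\cl N(\Psi(x),\eta^2I)$.

Let $s_1,\dots,s_{3m}$ be the singular values of $J$, and suppose that $k$ of them are less than $\lambda_0$. In the singular bases, let $x'$ and $\Psi'$ be the components belonging to the other $3m-k$ singular values. When the remaining components of $x$ are fixed, the map $x'\mapsto\Psi'$ is injective and has Jacobian at least $\prod_{s_j\ge\lambda_0}(s_j/2)$. In the last $k$ components of $z$, the Gaussian noise has density at most $\eta^{-k}$. So the density of $z$ is at most
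\[
C^n\eta^{-k}\prod_{s_j\ge\lambda_0}(t_1s_j)^{-1}.
\]

We compare this with $\cl N(0,\Sigma)$, where $\Sigma=t_1^2(JJ^T+\lambda^2I)$. We always have $|x|\le t_1\sqrt n$ and $|z-Jx|\le t_1\lambda\sqrt n$, so $z^T\Sigma^{-1}z\le4n$. As $2t_1\lambda\le1$, the ratio of the two densities is at most
\[
C^n\eta^{-k}\prod_{s_j\ge\lambda_0}(1+\lambda^2/s_j^2)^{1/2}\le C^n\eta^{-k}\Theta .
\]
Each of the $k$ small singular values contributes a factor of at least $\lambda^2/(2\lambda_0^2)\ge t_2/t_1$ to $\Theta^2$. Hence $\eta^{-k}\le\Theta^{2\gamma}$, and the ratio is at most $e^{C\gamma Hm}$.

Finally, $\cl N(0,\Sigma)$ has $\cl N(0,t_1^2\lambda^2I)$ as a convolution factor. By Jensen's inequality, this factor is at most $e^{m/2}$ times its own convolution with the uniform measure on a product of $m$ balls of radius $t_1\lambda$. Thus the law of $z$ is at most $e^{C\gamma Hm}$ times a mixture of translates of that uniform measure. Only translates meeting the support of $z$ are needed. On these, the exponential map is $1$-Lipschitz in each factor and has Jacobian comparable to $1$ in each factor. Exponentiating and multiplying by $W_b(a)$ proves the lemma.
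\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:merge}]
Regard $\mu_1$ and $\mu_2$ as filters on $\bb S^{m'm}$, and write convolution as multiplication. Then $\beta=\mu_1\mu_2\mu_1$ is a filter. Its power $\beta^n$ may have a large defect, so we use the polynomial
\[
p(x)=\sum_{k=n}^{2n}\binom{2n}{k}x^k(1-x)^{2n-k}=x^nQ(x)
\]
instead. On $[0,1]$ we have $0\le p\le1$, and $1-p(x)\le2(1-x)$ by Markov's inequality. So $p(\beta)$ is a filter of defect at most $\sqrt2\,(2\eps(\mu_1)+\eps(\mu_2))$. The polynomial $Q$ has degree at most $n$, and the absolute values of its coefficients sum to at most $9^n$.

Expand
\[
\beta^n=\int\mu_1\,\delta_{b_1}\,\mu_1^2\,\delta_{b_2}\cdots\mu_1^2\,\delta_{b_n}\,\mu_1\;d\mu_2^{\otimes n}(b).
\]
Call $b$ \emph{good} if $\max_a\Theta(a,b)\le e^{C(h+1)m}$, with $C$ as in Lemma~\ref{lem:generic}, and let $\nu$ be the part of the integral over good $b$. By that lemma and the smoothness of $\mu_2$, the remaining $b$ have $|\mu_2|^{\otimes n}$-measure at most $e^{hnm}e^{-(h+1)nm}=e^{-nm}$. The integrand is a contraction in every unitary representation. Hence $\nu Q(\beta)$ differs from $p(\beta)$ by at most $\zeta=9^ne^{-nm}$ in operator norm, and
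\[
\mu=(1+\zeta)^{-1}\mu_0\,\nu\,Q(\beta)
\]
is a contraction in every unitary representation. It follows that $\mu^*\mu$ is a filter, where $\mu^*$ is the image of $\mu$ under inversion. Its defect is at most
\[
2\eps(\mu)\le2\big(\eps(\mu_0)+\eps(p(\beta))+\sqrt{2\zeta}\big),
\]
which is within the required bound.

It remains to check smoothness. The measure $|\nu|$ is at most $e^{3hnm'}$ times a mixture of right translates of laws of the following kind: $b$ is fixed and good, and the $m'$ rows are independent, each of the form $W_b(a')$ with $a'$ uniform on a translate of $U_{t_1}^n$. Also $|\mu_0|\le e^{hm'm}\alpha*u_\eta$. Applying Lemma~\ref{lem:row} to each row shows that $\mu_0\nu$ is $(t_1\lambda,C\gamma h)$-smooth. The total variation of $Q(\beta)$ is at most $9^ne^{3hnm'}\le e^{Chm'm}$. So $\mu$, and then $\mu^*\mu$, is $(t,C\gamma h)$-smooth for every $t\le t_1\lambda$.
\end{proof}

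\subsection{The Construction}

The construction has two integer parameters, $L\ge2$ and $A$. We take $A$ larger than an absolute constant, which is chosen last. Let $F_1=1$, $F_2=2$ and $F_i=F_{i-1}+F_{i-2}$. Put
\[
r=F_L\le2^L,\qquad d=C_1^L,\qquad m_1=A^d,\qquad B=\bb Z/m_1^{800}\bb Z,\qquad\Omega=B^r .
\]
Here $C_1\ge2$ is an integer that depends only on the constant in Proposition~\ref{prop:merge}. It is fixed in~\eqref{eq:h} below. We need a small family of partitions of $B$ whose classes rarely have small sums.

\begin{lemma}\label{lem:hash}
There is a list $\cl H$ of $|B|^3$ maps $f:B\to[m_1]$ with the following property. Let $z:\Omega\to\{0,\pm1\}$ be nonzero on at least a fraction $p=1/(22r)$ of $\Omega$, and let $u\in[m_1]^r$. If $f_1,\dots,f_r$ are drawn independently and uniformly from $\cl H$, then with probability at least $9/10$,
\[
\Big|\sum_{\omega:\ f_i(\omega_i)=u_i\text{ for all }i}z(\omega)\Big|\ge|B|^{r/4}.
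\]
\end{lemma}
\begin{proof}
We iterate Erd\H os' argument for the Littlewood--Offord problem~\cite{Erdos}. Fix $0\le k<r$, a class $j\in[m_1]$, and a vector $y\in\bb Z^B$ with $\|y\|_\infty\le|B|^r$ that has at least $|B|^{0.9}$ entries of modulus at least $|B|^{k/4}$. Say that $f$ \emph{fails} if $|\sum_{f(x)=j}y_x|<|B|^{(k+1)/4}$.

Let $f$ be a uniformly random map. At least half of the large entries have the same sign, and we condition on the values of $f$ elsewhere. The subsets of these entries whose sums lie in a given half-open interval of length $|B|^{k/4}$ form an antichain. By the LYM inequality, its probability is at most the largest binomial probability, which is at most $C(m_1/|B|^{0.9})^{1/2}$. So $f$ fails with probability at most $C|B|^{1/4}(m_1/|B|^{0.9})^{1/2}\le\frac12|B|^{-1/8}$.

Take $|B|^3$ independent random maps. By Hoeffding's inequality, the probability that more than a fraction $|B|^{-1/8}$ of them fail is at most $\exp(-|B|^{11/4}/2)$. There are at most $\exp(|B|^2)$ triples $(k,j,y)$. So some list $\cl H$ has failure fraction at most $|B|^{-1/8}$ for all of them.

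Now sum $z$ over one coordinate at a time. Suppose that after $k$ coordinates, at least a fraction $p4^{-k}$ of the entries have modulus at least $|B|^{k/4}$. Then at least a fraction $p4^{-k}/2$ of the lines in the next direction contain at least $p4^{-k}|B|/2\ge|B|^{0.9}$ such entries. By Markov's inequality, with probability at least $1-2|B|^{-1/8}$ the map $f_{k+1}$ fails on at most half of these lines, and then the assumption holds for $k+1$. After $r$ steps one entry remains, and the total failure probability is at most $2r|B|^{-1/8}\le1/10$.
\end{proof}

A \emph{partial permutation} is a $0$--$1$ matrix with at most one $1$ in each row and column. Consider the following partial permutations on $\bb C^\Omega$:
\begin{itemize}
\item the projections onto $\{\omega:f(\omega_i)=j\}$, for $f\in\cl H$, $i\in[r]$ and $j\in[m_1]$;
\item the translations of a single coordinate of $\Omega$ by an element of $B$.
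\end{itemize}
There are at most $|B|^5=A^{n_0}$ of them, where $n_0=4000d$. List them, with repetitions, as $w_k$ for $k\in\bb Z_A^{n_0}$.

To reach this long list from few generators, put $\cl Y=\Omega\times\bb Z_A^{n_0}$. The \emph{elementary} partial permutations on $\bb C^{\cl Y}$ are the identity, the direct sum $W=\bigoplus_kw_k$, the projection $\Pi$ onto $\{k=0\}$, and the $A$ permutations
\[
(\omega;k_1,\dots,k_{n_0})\mapsto(\omega;k_2,\dots,k_{n_0},k_1+a),\qquad a\in\bb Z_A.
\]
For each $k$, some product $g$ of $n_0$ of these permutations takes the index $0$ to $k$. Identifying $\Omega$ with $\Omega\times\{0\}$, we get
\begin{equation}\label{eq:lookup}
w_k=\Pi\,g^TWg\,\Pi,
\end{equation}
a word of length $2n_0+3$ in the elementary matrices and their transposes.

For a partial permutation $w$ on $\bb C^{\cl Y}$ and distinct $\alpha,\beta\in\{1,2,3\}$, define
\[
R_{\alpha\beta}(w)=E_{\alpha\beta}\otimes w-E_{\beta\alpha}\otimes w^T\qquad\text{on }\bb C^3\otimes\bb C^{\cl Y},
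\]
where the $E_{\alpha\beta}$ are matrix units. This matrix generates simultaneous rotations in disjoint coordinate planes. So $iR_{\alpha\beta}(w)=P_+-P_-$ for two projections $P_\pm$ of equal rank.

Let $\cl P_{A,L}$ consist of these projections, for all elementary $w$ and all $\alpha\ne\beta$, together with the coordinate projection $P_0$ onto $\{3\}\times\Omega$. It has at most $12(A+3)+1\le13A$ members. We regard it as a system in $\bb C^N$ for any $N\ge3|\cl Y|$, extending the projections by zero. For an absolute constant $C_2\ge2$,
\begin{equation}\label{eq:dim}
3|\cl Y|=3A^{800d(r+5)}\le A^{C_2^L}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a fermionic coloring $\psi$ and a number $q\ge1$ such that $\|D(P)\psi\|\le q$ for all $P\in\cl P_{A,L}$. Our aim is to show that $q\ge A^{cL}$. We may assume $q\le|\Omega|/3$.

The first lemma spreads the near invariance of $\psi$ from generators to words. It combines the commutator relations for elementary matrices, as used in~\cite{Kassabov}, with the balanced commutators of the Solovay--Kitaev algorithm~\cite{DN}. Put
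\[
\Delta_w(\theta)=\max_{\alpha\ne\beta,\ |x|\le\theta}\big\|\Gamma(e^{xR_{\alpha\beta}(w)})\psi-\psi\big\|.
\]

\begin{lemma}\label{lem:words}
Let $s$ be a power of $2$. If $w$ is a word of length at most $s$ in the elementary matrices and their transposes, then $\Delta_w(\theta)\le Cs^3q\,\theta^{1/s}$.
\end{lemma}
\begin{proof}
For elementary $w$ we have $d\Gamma(iR_{\alpha\beta}(w))=(D(P_+)-D(P_-))/2$, so $\Delta_w(\theta)\le q\theta$. The same holds for $w^T$, since $R_{\alpha\beta}(w^T)=-R_{\beta\alpha}(w)$.

Let $X,Y,Z$ be the coordinate generators of $SO(3)$, with $[X,Y]=Z$. The group commutator of $e^{xX}$ and $e^{\pm xY}$ is $\exp(\pm x^2Z+O(x^3))$. For small $\theta$ we can choose $x=O(\sqrt\theta)$ so that its angle is exactly $\theta$. Conjugating by a suitable $e^{yX}e^{y'Y}$, with $y,y'=O(\sqrt\theta)$, then corrects its axis. Thus $e^{\pm\theta Z}$ is a product of four $X$-rotations and four $Y$-rotations, all by angles $O(\sqrt\theta)$, in which the angles of each kind sum to zero.

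Substitute $R_{\alpha\kappa}(w)$ and $R_{\kappa\beta}(w')$ for $X$ and $Y$, where $\kappa$ is the third index. The planes rotated by these two matrices form the edges of a graph whose components are paths with at most two edges. On a path with one edge the product is the identity. On the paths with two edges it is $\exp(\pm\theta R_{\alpha\beta}(ww'))$. Hence, for a large absolute constant $C_3$ and all $\theta$ below an absolute constant,
\[
\Delta_{ww'}(\theta)\le4\Delta_w(C_3\sqrt\theta)+4\Delta_{w'}(C_3\sqrt\theta).
\]
Pad $w$ with identities to length $s$. Induction on $\log_2s$ now gives $\Delta_w(\theta)\le s^3qC_3^2(\theta/C_3^2)^{1/s}$. In each inductive step, the bound for larger $\theta$ follows from $\Delta_w\le2$.
\end{proof}

Choose a translation $\tau$ of a single coordinate of $\Omega$, and maps $f_1,\dots,f_r\in\cl H$. The \emph{site} $\omega\in\Omega$ is the triple of basis vectors $(1,\omega)$, $(2,\omega)$, $(3,\tau\omega)$. Different sites are disjoint. For a nonempty set $I\subseteq[r]$, the values $(f_i(\omega_i))_{i\in I}$ partition $\Omega$ into $m_I=m_1^{|I|}$ \emph{cells}, some of which may be empty. The group $\bb S^{m_I}$ acts on $\bb C^N$, with each factor rotating all the sites of one cell. It therefore acts on Fock space. If $I$ is the disjoint union of $I'$ and $I''$, the groups of $I'$ and $I''$ are the row and column subgroups of the group of $I$.

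\begin{lemma}\label{lem:large}
Let $m=m_1^r$. We can choose $\tau,f_1,\dots,f_r$ so that the component of $\psi$ in the irreducible representations of $\bb S^m$ of dimension at least $m^{100m}$ has squared norm at least $1/(30r)$.
\end{lemma}
\begin{proof}
Draw a set $T$ with probability $|\langle e_T,\psi\rangle|^2$, and let $x_\alpha(\omega)$ be the indicator of $(\alpha,\omega)\in T$. Since $\|D(P_0)\psi\|\le|\Omega|/3$, with probability at least $1/2$ the average of $x_3$ lies in $[1/4,3/4]$. In that case $x_3$ differs at two independent uniform points of $\Omega$ with probability at least $3/8$. Passing from one point to the other a coordinate at a time, we see that $x_3(\omega)\ne x_3(\tau\omega)$ with probability at least $3/(8r)$, when $\omega$, the translated coordinate and the amount of translation are uniform.

Let $\rho_\tau$ be the fraction of $\omega$ with $x_1(\omega)\ne x_3(\tau\omega)$. Averaging also over $T$, we get $\bb E\rho_{\mathrm{id}}+\bb E_\tau\bb E\rho_\tau\ge3/(16r)$. The identity is one of the allowed translations, so some $\tau$ has $\bb E\rho_\tau\ge1/(11r)$. Fix it. Then $\bb P[\rho_\tau\ge p]\ge p$, where $p=1/(22r)$.

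Let $Z_\omega=d\Gamma(iR)$, where $R$ generates the rotations of the plane of $(1,\omega)$ and $(3,\tau\omega)$. These operators commute and have eigenvalues $0,\pm1$. Moreover, $Z_\omega^2$ is the projection onto the span of those $e_T$ for which $T$ contains exactly one of the two vectors. So when the $Z_\omega$ are measured in the state $\psi$, with probability at least $p$ the outcome is nonzero on at least a fraction $p$ of $\Omega$.

For a cell $u$ put $Z_u=\sum_{\omega\in u}Z_\omega$. By Lemma~\ref{lem:hash} and Markov's inequality, for each such outcome, random $f_1,\dots,f_r$ make $|Z_u|\ge|B|^{r/4}=m^{200}$ for at least half of the cells with probability at least $4/5$. Hence, for some fixed $f_1,\dots,f_r$, this event has probability at least $4p/5\ge1/(30r)$.

An irreducible representation of $\bb S^m$ with spins $(j_u)$ has dimension $\prod_u(2j_u+1)$, and $|Z_u|\le j_u$ in it. So the spectral projection of our event vanishes on every irreducible representation of dimension less than $m^{100m}$.
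\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\tau,f_1,\dots,f_r$ as in Lemma~\ref{lem:large}.

\emph{Initial filters.} Let $w$ be the projection onto a cell of $I$. The three coordinate generators of its copy of $\bb S$ are $R_{12}(w)$, $R_{31}(\tau w)$ and $R_{32}(\tau w)$. By~\eqref{eq:lookup}, both $w$ and $\tau w$ are words of length at most $s$, for a power of two $s\le12n_0|I|=48000\,d|I|$. A rotation by $\theta$ is a product of three coordinate rotations by angles $O(\theta)$. So Lemma~\ref{lem:words} lets us apply Lemma~\ref{lem:base} with $Q=Cs^3q$. As $m_I=A^{d|I|}$, we obtain for every $I$ and every $t\le m_I^{-L/24}$ a $(t,5)$-smooth filter on $\bb S^{m_I}$ of defect at most
\[
\eps_*=C^LqA^{-c_0L},\qquad c_0=\frac1{24\cdot48000}.
\]
The constant $C$ here depends on $C_1$ but not on $A$. We have $e^{-m_1}\le\eps_*$.

\emph{Merging.} Put $m_i=m_1^{F_i}$ for $1\le i\le L$, and $g_i=30+(L-i)/24$ for $0\le i\le L$. We show by induction that the group of every $I$ with $|I|=F_i$ has an $(m_i^{-g_i},h_i)$-smooth filter of defect at most $20^i\eps_*$, for a nondecreasing sequence $h_i$. For $i=1,2$ the initial filters suffice, with $h_i=5$.

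For $i\ge3$, split $I$ into sets of sizes $F_{i-1}$ and $F_{i-2}$. Apply Proposition~\ref{prop:merge} with
\[
m'=m_{i-1},\quad m=m_{i-2},\quad t_1=m_{i-1}^{-g_{i-1}},\quad t_2=m_{i-2}^{-g_{i-2}},\quad\eta=m_i^{-g_0},
\]
taking an initial filter for $\mu_0$. Since $m^{3/2}\le m'\le m^2$ and $m\ge A^{2^L}$,
\[
t_2/t_1\ge m^{g_i/3}\ge m^{10},\qquad t_1\ge m^{-2g_0}\ge e^{-\sqrt m},\qquad\eta\le t_1t_2.
\]
So~\eqref{eq:scales} holds, with $\gamma\le9g_0/g_i$. The new scale is large enough, because
\[
m^{1/4}t_1t_2\ge m_i^{1/12-g_{i-2}}=m_i^{-g_i}.
\]
The new defect is at most $19\cdot20^{i-1}\eps_*$. This completes the induction, with $h_i=C(g_0/g_i)h_{i-1}$.

Since $g_0/g_i\le(L+1)/(L+1-i)$, we can fix $C_1$ so that
\begin{equation}\label{eq:h}
h_L\le5C^L\frac{(L+1)^L}{L!}\le5C^Le^{L+1}\le C_1^L=d\le\log m_L .
\end{equation}
The constant $C$ in~\eqref{eq:h} comes from Proposition~\ref{prop:merge} alone, so this choice is not circular.

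\emph{Comparison with the dimension.} Let $\mu$ be the filter obtained for $I=[r]$, and now write $m=m_L$. By~\eqref{eq:h} and $g_L=30$, its density $f$ satisfies
\[
\|f\|_2^2\le\|f\|_1\|f\|_\infty\le e^{2h_Lm}(20m^{90})^m\le m^{93m}.
\]
Plancherel's formula gives $\dim(\sigma)\|\sigma(\mu)\|^2\le\|f\|_2^2$ for each irreducible representation $\sigma$. So $\|\sigma(\mu)\|\le1/2$ whenever $\dim\sigma\ge m^{100m}$. By Lemma~\ref{lem:large},
\[
(60r)^{-1/2}\le\eps(\mu)\le20^L\eps_* .
\]
As $r\le2^L$, it follows that $q\ge C^{-L}A^{c_0L}$. For $A$ larger than an absolute constant, we conclude that
\[
\fdisc(\cl P_{A,L})\ge A^{c_0L/2}.
\]

\emph{Choice of parameters.} Given $M_*\le M\le N$, take
\[
A=\big\lfloor M^{1/C_2^2}\big\rfloor,\qquad L=\Big\lfloor\log_{C_2}\frac{\log N}{\log A}\Big\rfloor .
\]
If $M_*$ is large enough, then $A$ is as large as required and $13A\le M$. Also $L\ge2$ and $L\ge\ell/\log_2C_2$. By~\eqref{eq:dim}, $\cl P_{A,L}$ is a system of at most $M$ projections in $\bb C^N$. Its fermionic discrepancy is at least $A^{c_0L/2}\ge M^{c\ell}$.
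\end{proof}

\section{Concluding Remarks}\label{sec:end}

For a large fixed number of projections there are now three different behaviors. Commuting projections have bounded discrepancy. Arbitrary projections have worst-case discrepancy of order $\sqrt N$ with Slater determinants, and between two powers of $\log N$ with general fermionic colorings. The last bound cannot be improved by using mixed states: the proof of Theorem~\ref{thm:lower} allows any number of unused basis vectors, and these can purify a mixed state.

We have determined the exponent of $M$ only up to a constant factor, and we have not tried to optimize $c$ or $M_*$. Each merge gains a power of $A$ but multiplies the defect by a constant, so our argument gives nothing when $M$ is small. We do not know whether three projections can have unbounded fermionic discrepancy. It would also be interesting to know whether the colorings of Theorem~\ref{thm:upper}, which we obtain as ground states of $\sum_jD(P_j)^2$, can be prepared efficiently.

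\end{document}
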